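\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float,algorithm}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\allowdisplaybreaks

\begin{document}

\title{Near-optimal global complexity of the monotone inexact Newton-GADI method for complex continuous-time algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
We bound the total work of the inexact Newton method for a stabilizable and detectable algebraic Riccati equation, when each Lyapunov equation is treated by warm-started general alternating-direction implicit (GADI) sweeps. The initial matrix is assumed to be positive semi-definite with negative semi-definite residual, and the relaxation parameters are bounded away from $2$. Suppose that a list of $T$ shifts, arranged in dyadic cycles that start and end at a sufficiently large shift, solves the single Lyapunov equation of the \emph{optimal} closed loop accurately. We prove that a polylogarithmic number of passes through this list solves the Riccati equation. This holds wherever the inner iterations are stopped, from one sweep to $T$ sweeps per Newton step. The dimension and the condition number enter the number of passes only through logarithms. For a positive definite initial error and a small tolerance, the resulting cost is optimal among all choices of parameters, up to logarithmic factors. Stopping early is essential. We give equations of order $n$ that are solved in polylogarithmically many sweeps, although halving the error in the first Lyapunov equation takes at least $n/56$ sweeps for any shifts.

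\section{Introduction}

We study the complex continuous-time algebraic Riccati equation (CARE)
\begin{align}
\calR(X):=A^*X+XA-XKX+Q=0,
\label{eq:CARE}
\end{align}
where $A,K,Q\in\bbC^{n\times n}$ and $K,Q$ are Hermitian positive semi-definite. Its solution determines the optimal feedback of the linear-quadratic regulator. We assume throughout that $(A,K)$ is stabilizable and $(A,Q)$ is detectable.

\begin{thm}[\cite{LR}]
Under these assumptions, \eqref{eq:CARE} has a unique Hermitian positive semi-definite solution $X_\star$, and all eigenvalues of $A_\star=KX_\star-A$ have positive real parts.
\end{thm}

Kleinman \cite{Kle} proved that Newton's method converges to $X_\star$ from any stabilizing initial matrix. Each step requires a Lyapunov equation, which is commonly solved by the alternating-direction implicit (ADI) iteration. Li, Jiang and Zhang \cite{LJZ} use instead its relaxed form GADI, started from the current Newton iterate. They analyze the inner iteration and rely on local theory for the inexact outer iteration. In their experiments, stopping the inner iterations early lowers the total number of sweeps, but in one run it causes a later inner iteration to fail. This raises the question of how many sweeps the whole method needs, and how that number depends on where the inner iterations are stopped.

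Feitzinger, Hylla and Sachs \cite{FHS} proved local convergence of the inexact method, and monotone global convergence under semi-definiteness conditions on the inner residuals. Benner et al.\ \cite{BHSW} added a line search. Palitta \cite{Pal} and Massei and Saluzzi \cite{MS} gave conditions under which Krylov inner solvers preserve stability, and Schulze and Saak \cite{SS} developed warm-started low-rank ADI. For the exact method, the global linear rates of \cite{FGKM,BMM} give iteration counts that are polynomial in the conditioning of the problem.

The main obstacle to a bound on the total work is that the intermediate Lyapunov equations can be much harder than the one with coefficient $A_\star$ (Section~\ref{sec:ex}). The Riccati ADI iteration \cite{WB,LS,BBKS} does not meet this obstacle. It is a subspace iteration for the Hamiltonian matrix, so its error has a closed form in terms of $A_\star$ \cite{LS}. A Newton iteration freezes the coefficient matrix during many sweeps and lacks this structure.

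We show that the cost of the Newton-GADI method is nevertheless governed by $A_\star$ alone. Let $X_0\ge0$ satisfy $\calR(X_0)\le0$, let $\kappa$ be the condition number defined in \eqref{eq:kappa}, and let $\varepsilon$ be the required error reduction.

\begin{enumerate}
\item Take $T$ shifts that reduce the ADI error for $A_\star$ by a fixed power of $\varepsilon/(2n\kappa)$, arranged in the V-cycles of Section~\ref{sec:conv}, of depth at most $d$. Keep the relaxation parameters bounded away from $2$. With $\ell$ sweeps per Newton step,
\[
O\Big(\big(1+T/\ell\big)\,d^2\log(2\kappa)\log(2Tn\kappa/\varepsilon)\Big)
\]
Newton steps suffice. The number of sweeps may also vary arbitrarily from step to step (Theorem~\ref{thm:main}). A single sufficiently large shift corresponds to $d=1$.
\item If the numerical range of $A_\star$ lies in a fixed sector, explicit real shifts give a polylogarithmic total number of sweeps (Corollary~\ref{cor:sector}).
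\item If $X_0-X_\star$ is positive definite and $\varepsilon$ is small, the least possible number of Newton-GADI sweeps equals the least number of ADI steps for $A_\star$, up to a polylogarithmic factor (Theorem~\ref{thm:opt}).
\end{enumerate}

No assumption is made on the ranks of $K$ and $Q$, or on the intermediate coefficient matrices.

Several tools in the proof are known. Starting from a matrix with signed residual is the standard way to obtain monotonicity in modified policy iteration \cite{PS}. The frequency-domain view of Newton's method goes back to Wilson \cite{Wil}, and \eqref{eq:kalman} is a form of Kalman's identity \cite{Kal}. The interpretation of ADI as an orthogonal projection is used in \cite{MOR}. Formula \eqref{eq:entropy} is a matrix version of the entropy function used by Bessonov and Denisov \cite{BD}.

Section~\ref{sec:alg} gives the algorithm, its convergence analysis and the choice of parameters. Section~\ref{sec:ex} contains the example, and Section~\ref{sec:con} concludes.

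The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\rho(\cdot)$ is the spectral radius. Inequalities between Hermitian matrices refer to the semi-definite order. A matrix is \emph{positive stable} if its eigenvalues have positive real parts. A \emph{shift} is a number $\alpha$ with $\re\alpha>0$. For a finite list $\calS$ of shifts, with repetitions allowed, we write
\[
c_\alpha(z)=\frac{z-\bar\alpha}{z+\alpha},\qquad b_\calS(z)=\prod_{\alpha\in\calS}c_\alpha(z).
\]
Finally, $B=K^{1/2}$, so that $\rho(KZ)=\|B^*ZB\|$ for $Z\ge0$.

\section{The inexact Newton-GADI algorithm}
\label{sec:alg}

\subsection{Iteration schemes}

For Hermitian $X$ put $A_X=KX-A$ and $F(X)=XKX+Q$. For every Hermitian $Y$,
\begin{align}
-\calR(Y)=A_X^*Y+YA_X-F(X)+(Y-X)K(Y-X).
\label{eq:taylor}
\end{align}
The Newton step at $X$ solves $A_X^*Y+YA_X=F(X)$. One GADI \emph{sweep} $Y\mapsto Y_+$ for this equation, with shift $\alpha$ and relaxation parameter $\omega\in[0,2)$, is
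\begin{align}
\begin{cases}
(\bar\alpha I+A_X^*)Y'=Y(\bar\alpha I-A_X)+F(X),\\
Y_+(\alpha I+A_X)=Y(\alpha I+A_X)+(2-\omega)\re\alpha\,(Y'-Y).
\end{cases}
\label{eq:GADI}
\end{align}
For real $\alpha$ this is the scheme of \cite{LJZ}, and for $\omega=0$ it is ADI. Eliminating $Y'$ gives
\begin{align}
Y_+=Y-(2-\omega)\re\alpha\,(\alpha I+A_X)^{-*}\big[A_X^*Y+YA_X-F(X)\big](\alpha I+A_X)^{-1}.
\label{eq:sweep}
\end{align}
We call $X$ \emph{admissible} if $X\ge0$ and $\calR(X)\le0$.

\begin{algorithm}[H]
\caption{(Inexact Newton-GADI algorithm with arbitrary stopping)}
\label{alg}
The input is an admissible $X_0$ and a sequence of parameters $(\alpha_t,\omega_t)$, $t=1,2,\dots$. Set $k=0$.

Step 1. Set $X=X_k$ and $Y=X_k$.

Step 2. Apply $\ell_k\ge1$ sweeps \eqref{eq:GADI} to $Y$, using the next $\ell_k$ parameters of the sequence. Any rule may determine $\ell_k$.

Step 3. Set $X_{k+1}=Y$, increase $k$ by one, and return to Step 1.
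\end{algorithm}

\begin{remark}
By \eqref{eq:taylor}, one exact Newton step from any Hermitian stabilizing matrix gives an admissible matrix. If $K>0$ or $A+A^*<0$, then $tI$ is admissible for large $t$. If $(A,K)$ is controllable, take $\beta>\|A\|$ and let $Z>0$ solve Bass's equation $(A+\beta I)Z+Z(A+\beta I)^*=2K$. Then
\[
\calR(tZ^{-1})=(2t-t^2)Z^{-1}KZ^{-1}-2t\beta Z^{-1}+Q,
\]
so $tZ^{-1}$ is admissible for $t\ge\max\{2,\rho(QZ)/(2\beta)\}$.
\end{remark}

Let $M$ be positive stable, $C=c_\alpha(M)$ and $R=(\alpha I+M)^{-1}$. Direct multiplication shows that
\begin{align}
Z-C^*ZC=2\re\alpha\,R^*(M^*Z+ZM)R,\qquad
Z-CZC^*=2\re\alpha\,R(MZ+ZM^*)R^*.
\label{eq:cayley}
\end{align}
We shall use the following two facts.
\begin{itemize}
\item[(a)] If $M^*Z+ZM\ge0$, then $b_\calS(M)^*Zb_\calS(M)$ satisfies the same inequality. By \eqref{eq:cayley}, it therefore decreases when shifts are added to $\calS$.
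\item[(b)] A product of maps $Z\mapsto(1-\theta_t)Z+\theta_tc_{\alpha_t}(M)^*Zc_{\alpha_t}(M)$, with $0<\theta_t\le1$, sends $Z$ to the expectation of $b_\calS(M)^*Zb_\calS(M)$. Here the random list $\calS$ contains each $\alpha_t$ independently with probability $\theta_t$.
\end{itemize}
For an admissible $X$ we always write $E=X-X_\star$ and $S=-\calR(X)\ge0$. Then $A_X=A_\star+KE$, and \eqref{eq:taylor} at $X_\star$ gives $S=A_\star^*E+EA_\star+EKE$. Equivalently,
\begin{align}
A_X^*E+EA_X=S+EKE.
\label{eq:error}
\end{align}

\begin{lemma}
\label{lem:mono}
Let $X$ be admissible. Then $A_X$ is positive stable, and the Newton correction $D$, defined by $A_X^*D+DA_X=S$, satisfies $0\le D\le E$. The inner iterates $Y_0=X,Y_1,\dots$ are admissible and have the form $Y_i=X-D+D_i$, where
\[
D=D_0\ge D_1\ge\cdots\ge D_i\ge b(A_X)^*Db(A_X)
\]
and $b$ is the product of the factors $c_\alpha$ of the first $i$ sweeps. With $Z_i=Y_i-X_\star\ge0$, the inner residual is
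\begin{align}
S_i:=A_X^*Y_i+Y_iA_X-F(X)=A_X^*D_i+D_iA_X=A_X^*Z_i+Z_iA_X-EKE\ge0.
\label{eq:Si}
\end{align}
In particular, Algorithm~\ref{alg} is well defined and $X_0\ge X_1\ge\cdots\ge X_\star$.
\end{lemma}

\begin{proof}
We have $A_X^*X+XA_X=S+Q+XKX$. If $A_Xy=\lambda y$ with $y\ne0$ and $\re\lambda\le0$, this forces $Qy=0$ and $KXy=0$. Then $Ay=-\lambda y$, contrary to detectability. So $A_X$ is positive stable, and \eqref{eq:error} gives $0\le D\le E$.

The exact Newton iterate is $X-D$, which together with \eqref{eq:error} gives the equalities in \eqref{eq:Si}. By \eqref{eq:sweep} and \eqref{eq:cayley}, each sweep acts on $D_i$, and on $S_i$, as one of the maps in (b), with $M=A_X$ and $\theta_t=1-\omega_t/2$. Thus $S_i\ge0$, and $D_i$ decreases by \eqref{eq:sweep}. Its lower bound follows from (a) and (b). Finally, $Y_i\ge X-D\ge X_\star\ge0$, and $\calR(Y_i)\le0$ by \eqref{eq:taylor}.
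\end{proof}

\subsection{Convergence analysis}
\label{sec:conv}

Put $E_0=X_0-X_\star$ and
\begin{align}
\tau=\int_0^\infty\|e^{-tA_\star}\|^2\,dt,\qquad
\kappa=2\tau\big(\|A_\star\|+\|K\|\|E_0\|\big).
\label{eq:kappa}
\end{align}
Let $H$ and $P$ solve $A_\star^*H+HA_\star=I$ and $A_\star P+PA_\star^*=K$. Then
\begin{align}
\frac{I}{2\|A_\star\|}\le H\le\tau I,\qquad 0\le P\le\tau\|K\|I,\qquad
\|(zI+A_\star)^{-1}\|\le2\tau\quad(\re z\ge0).
\label{eq:basic}
\end{align}
The lower bound for $H$ follows by testing its equation on an eigenvector of $H$. The resolvent bound follows from $2\re\,y^*H(zI+A_\star)y\ge\|y\|^2$. The other bounds follow from the integral formulas for $H$ and $P$. In particular, $\kappa\ge1+2\tau\|K\|\|E_0\|$.

A \emph{V-cycle} of depth $d\ge1$ with bottom $\alpha$ is the list
\[
\beta_{d-1},\dots,\beta_1,\beta_0,\beta_1,\dots,\beta_{d-1},\qquad \beta_j=2^j\re\alpha+\ii\im\alpha,
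\]
where we require $\re\beta_{d-1}\ge\rho(KE_0)$. The computable condition $\re\beta_{d-1}\ge\rho(KX_0)$ is sufficient. A V-cycle of depth one is a single shift. Our main result is the following.

\begin{thm}
\label{thm:main}
Let $X_0$ be admissible, let $\varepsilon,\theta\in(0,1]$, and put $\delta=\varepsilon^2/(64\sqrt n\,\kappa^5)$. Let $(\alpha_1,\dots,\alpha_T)$ be a concatenation of V-cycles of depth at most $d$. Suppose that it has a sublist $\calS$ with
\begin{align}
\|b_\calS(A_\star)\|\le\delta.
\label{eq:hyp}
\end{align}
Run Algorithm~\ref{alg} with these $T$ shifts repeated periodically, with any $\omega_t\in[0,2-2\theta]$, and with any $\ell_k\ge1$. Then $\|X_k-X_\star\|\le\varepsilon\|X_0-X_\star\|$ whenever
\[
\sum_{j<k}\min\{\ell_j,T\}\ge5000\,\Gamma\,T,\qquad\text{where}\quad
\Gamma=\frac{d^2}{\theta}\,(1+\log\kappa)\log\frac{2T}{\delta^2}.
\]
\end{thm}

Thus $O(\Gamma T)$ sweeps suffice if all $\ell_k\le T$, and $O(\Gamma)$ Newton steps suffice if all $\ell_k\ge T$.

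The proof uses two kinds of potentials. For a shift $\alpha$ let
\[
P_\alpha=P-c_\alpha(A_\star)Pc_\alpha(A_\star)^*=2\re\alpha\,(\alpha I+A_\star)^{-1}K(\alpha I+A_\star)^{-*},
\]
and for admissible $X$ define
\[
V(X)=\log\det(I+PE),\qquad V_\alpha(X)=\log\det(I+P_\alpha E).
\]
Both are nonnegative, increasing and concave in $E\ge0$. Let $\hat P$ and $\hat P_\alpha$ be defined like $P$ and $P_\alpha$, with $A_X$ in place of $A_\star$, and put
\[
g_\alpha(X)=\tr(\hat P_\alpha D).
\]
We shall show that each sweep with shift $\alpha$ accounts for a decrease $\theta g_\alpha$ of the potentials, however late in the inner iteration it comes (Lemma~\ref{lem:progress}). We then bound $V$ by a sum of the $V_\alpha$ (Lemma~\ref{lem:horizon}), and the $V_\alpha$ by the decrease achieved along a V-cycle (Lemmas~\ref{lem:entropy} and \ref{lem:excess}).

For $\re z\ge0$ define
\[
x(z)=(zI+A_X)^{-1}B,\quad x_\star(z)=(zI+A_\star)^{-1}B,\quad
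\Psi(z)=S^{1/2}x(z),\quad G(z)=I-B^*Ex(z).
\]
Since $(zI+A_\star)x=BG$, we have
\begin{align}
x=x_\star G,\qquad G^{-1}=I+B^*Ex_\star,\qquad \det G(z)=\frac{\det(zI+A_\star)}{\det(zI+A_X)}.
\label{eq:G}
\end{align}
Multiply \eqref{eq:error} by $x^*$ and $x$, and use $A_Xx=B-zx$. This gives
\begin{align}
I-\Psi^*\Psi=G^*G+2\re z\,x^*Ex=G^*\big(I+2\re z\,x_\star^*Ex_\star\big)G.
\label{eq:kalman}
\end{align}
In particular $\|\Psi(z)\|<1$. Let $d\mu_\alpha(t)=\frac{\re\alpha}{\pi|\ii t-\alpha|^2}\,dt$ be the Poisson measure. Plancherel's theorem and the resolvent identity give
\begin{align}
g_\alpha(X)=\int\|\Psi(\ii t)-\Psi(\alpha)\|_F^2\,d\mu_\alpha(t),\qquad\text{while}\qquad
\Psi(\alpha)=\int\Psi(\ii t)\,d\mu_\alpha(t).
\label{eq:var}
\end{align}

\begin{lemma}
\label{lem:progress}
(i) If $X'\le X$ are admissible and $\Delta=X-X'$, then
\[
V(X)-V(X')\ge\tr(\hat P\Delta),\qquad V_\alpha(X)-V_\alpha(X')\ge\tr(\hat P_\alpha\Delta).
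\]

(ii) Let $J$ be any set of sweeps of Newton step $k$, with $\omega_t\le2-2\theta$ for $t\in J$. Then
\[
\theta\sum_{t\in J}g_{\alpha_t}(X_k)\le V(X_k)-V(X_{k+1})+\sum_{t\in J}\big[V_{\alpha_t}(X_k)-V_{\alpha_t}(X_{k+1})\big].
\]
\end{lemma}

\begin{proof}
(i) By concavity it suffices to show that the gradients at $X$ dominate $\hat P$ and $\hat P_\alpha$. The gradient of $V$ is $\Pi=P(I+EP)^{-1}$. From $A_XP+PA_X^*=K+KEP+PEK$ and \eqref{eq:error} we get
\[
(I+PE)\big(A_X\Pi+\Pi A_X^*-K\big)(I+EP)=PSP\ge0.
\]
Hence $\Pi\ge\hat P$. By \eqref{eq:G} and \eqref{eq:kalman} at $z=\alpha$, the gradient of $V_\alpha$ is
\[
2\re\alpha\,x_\star\big(I+2\re\alpha\,x_\star^*Ex_\star\big)^{-1}x_\star^*
=2\re\alpha\,x(I-\Psi^*\Psi)^{-1}x^*\ge2\re\alpha\,xx^*=\hat P_\alpha.
\]

(ii) Take $X=X_k$ and $\Delta=X_k-X_{k+1}$. Suppose that sweep $t\in J$ maps $D_i$ to $D_{i+1}$. Then $D_i-D_{i+1}=(1-\omega_t/2)(D_i-C^*D_iC)$ with $C=c_{\alpha_t}(A_X)$. Since $D_i\ge D-\Delta\ge0$,
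\[
\tr\big(\hat P(D_i-D_{i+1})\big)=(1-\omega_t/2)\tr(\hat P_{\alpha_t}D_i)
\ge\theta\big[g_{\alpha_t}(X_k)-\tr(\hat P_{\alpha_t}\Delta)\big].
\]
The left-hand sides, summed over $J$, are at most $\tr(\hat P\Delta)$. Now apply (i) and $\theta\le1$.
\end{proof}

For $Z\ge0$ define $\calT_\alpha(Z)=c_\alpha(A_\star)^*Z(I+P_\alpha Z)^{-1}c_\alpha(A_\star)$. This is the error map of the Riccati ADI iteration.

\begin{lemma}
\label{lem:horizon}
(i) The map $\calT_\alpha$ preserves order, and every sweep with shift $\alpha$ satisfies $\calT_\alpha(Z_i)\le Z_{i+1}$.

(ii) For every admissible $X$ and every list $\calS$,
\[
V(X)\le\sum_{\alpha\in\calS}V_\alpha(X)+n\|P\|\|E\|\|b_\calS(A_\star)\|^2.
\]
\end{lemma}

\begin{proof}
(i) Put $C=c_\alpha(A_\star)$ and $N=\sqrt{2\re\alpha}\,x_\star(\alpha)$, so that $P_\alpha=NN^*$. Completing the square gives
\[
y^*\calT_\alpha(Z)y=\min_u\big\{\|u\|^2+(Cy+Nu)^*Z(Cy+Nu)\big\},
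\]
so $\calT_\alpha$ preserves order. Let $R=(\alpha I+A_X)^{-1}$ and $U=\sqrt{2\re\alpha}\,B^*ER$. The resolvent identity gives $C+NU=c_\alpha(A_X)$. Choose $u=Uy$, and use \eqref{eq:cayley}, \eqref{eq:Si} and \eqref{eq:sweep}:
\[
\calT_\alpha(Z_i)\le U^*U+c_\alpha(A_X)^*Z_ic_\alpha(A_X)=Z_i-2\re\alpha\,R^*S_iR\le Z_{i+1}.
\]

(ii) The case $i=0$ of (i) shows that $\calT_\alpha(E)\le E$. Hence, for every $M\ge0$,
\begin{align*}
\log\det\big(I+(P_\alpha+CMC^*)E\big)&=V_\alpha(X)+\log\det\big(I+M\calT_\alpha(E)\big)\\
&\le V_\alpha(X)+\log\det(I+ME).
\end{align*}
Let $P_\calS=P-b_\calS(A_\star)Pb_\calS(A_\star)^*$. Adding $\alpha$ to $\calS$ replaces $P_\calS$ by $P_\alpha+CP_\calS C^*$. By induction, $P_\calS\ge0$ and $\log\det(I+P_\calS E)\le\sum_{\alpha\in\calS}V_\alpha(X)$. Finally, concavity in $P$ gives $V(X)\le\log\det(I+P_\calS E)+\tr((P-P_\calS)E)$.
\end{proof}

Let $s_\alpha(X)$ be the Frobenius distance from $\Psi(\alpha)$ to the set $\{W:\|W\|\le1/\sqrt2\}$. In terms of the singular values $\sigma_j$ of $\Psi(\alpha)$,
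\[
s_\alpha(X)^2=\sum_j(\sigma_j-1/\sqrt2)_+^2.
\]
The next lemma is the reason why $\kappa$ enters only through its logarithm.

\begin{lemma}
\label{lem:entropy}
If $X\le X_0$ is admissible, then
$V_\alpha(X)\le48(1+\log\kappa)\big(g_\alpha(X)+s_\alpha(X)^2\big)$.
\end{lemma}

\begin{proof}
For $\|W\|<1$ put
\[
h(W)=-\log\det(I-W^*W)=-\log\det(I-\tilde W),\qquad
\tilde W=\begin{pmatrix}0&W\\W^*&0\end{pmatrix}.
\]
By \eqref{eq:G}, the function $\log|\det G|^2$ is bounded and harmonic in the right half-plane. By \eqref{eq:kalman}, it equals $-h(\Psi)$ on the imaginary axis and $-h(\Psi(\alpha))-V_\alpha(X)$ at $\alpha$. Therefore
\begin{align}
V_\alpha(X)=\int h(\Psi(\ii t))\,d\mu_\alpha(t)-h(\Psi(\alpha)).
\label{eq:entropy}
\end{align}
Choose $W_0$ with $\|W_0\|\le1/\sqrt2$ and $\|\Psi(\alpha)-W_0\|_F=s_\alpha(X)$. Let $h_0$ be $h$ minus its tangent real-affine function at $W_0$. Then
\[
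h_0(W)=\sum_j\big(-\log(1-\lambda_j)-\lambda_j\big)\ge0,
\]
where the $\lambda_j$ are the eigenvalues of $(I-\tilde W_0)^{-1/2}(\tilde W-\tilde W_0)(I-\tilde W_0)^{-1/2}$. Affine functions cancel in \eqref{eq:entropy}, so $V_\alpha(X)\le\int h_0(\Psi)\,d\mu_\alpha$.

Let $W=\Psi(\ii t)$. By \eqref{eq:G} and \eqref{eq:basic}, $\|G(\ii t)^{-1}\|\le\kappa$. Hence $1-\|W\|^2\ge\kappa^{-2}$ by \eqref{eq:kalman}, and
\[
1-\lambda_j\ge\frac{1-\|W\|}{1+\|W_0\|}\ge\frac1{4\kappa^2},\qquad
\sum_j\lambda_j^2\le\frac{2\|W-W_0\|_F^2}{(1-1/\sqrt2)^2}\le24\|W-W_0\|_F^2.
\]
The quantity $-\log(1-\lambda)-\lambda$ is at most $\lambda^2/2$ for $\lambda\le0$. For $0<\lambda<1$ its power series shows that it is at most $\lambda^2(\frac12-\log(1-\lambda))$. Since $\frac12+\log(4\kappa^2)\le2(1+\log\kappa)$, we obtain
\[
h_0(W)\le48(1+\log\kappa)\|W-W_0\|_F^2.
\]
By \eqref{eq:var}, $\int\|\Psi-W_0\|_F^2\,d\mu_\alpha=g_\alpha(X)+s_\alpha(X)^2$, which completes the proof.
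\end{proof}

\begin{lemma}
\label{lem:excess}
Let $X'\le X$ be admissible.

(i) If $\re\alpha\ge\rho(KE)$, then $s_\alpha(X)=0$.

(ii) If $\alpha'=2\re\alpha+\ii\im\alpha$, then $s_\alpha(X)\le s_{\alpha'}(X)+\sqrt{2g_\alpha(X)}$.

(iii) If $\rho(K(X-X'))\le4\re\alpha$, then $s_\alpha(X)\le s_\alpha(X')+\sqrt{2(V_\alpha(X)-V_\alpha(X'))}$.

(iv) For $k\le k'$ we have $\rho(K(X_k-X_{k'}))\le2\sum_t\re\alpha_t$, where the sum runs over the sweeps of the Newton steps $k,\dots,k'-1$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:cayley}, $2\re\alpha\,\Psi(\alpha)^*\Psi(\alpha)\le B^*DB\le B^*EB$.

(ii) We have $\mu_{\alpha'}\le2\mu_\alpha$. So \eqref{eq:var} and Jensen's inequality give $\|\Psi(\alpha')-\Psi(\alpha)\|_F^2\le2g_\alpha(X)$.

(iii) Evaluate all functions at $\alpha$, and mark those belonging to $X'$ by a prime. Put $\Delta=X-X'$ and $L=B^*\Delta x$. Then $x=x'(I-L)$ and $G=G'(I-L)$. Since $E\ge E'$, \eqref{eq:kalman} gives
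\[
I-\Psi^*\Psi\ge(I-L)^*(I-\Psi'^*\Psi')(I-L).
\]
Thus the ordered singular values of $(I-\Psi^*\Psi)^{1/2}$ dominate those of $(I-\Psi'^*\Psi')^{1/2}(I-L)$. By Mirsky's inequality, the latter are within Euclidean distance $\|L\|_F$ of those of $(I-\Psi'^*\Psi')^{1/2}$. The function $r\mapsto(\sqrt{1-r^2}-1/\sqrt2)_+$ is nonincreasing and $1$-Lipschitz on $[0,1]$. Hence $s_\alpha(X)\le s_\alpha(X')+\|L\|_F$. By Lemma~\ref{lem:progress}(i),
\[
\|L\|_F^2\le\rho(K\Delta)\tr(x^*\Delta x)\le2\tr(\hat P_\alpha\Delta)\le2\big(V_\alpha(X)-V_\alpha(X')\big).
\]

(iv) It suffices to treat one Newton step, with $X=X_k$ and list of shifts $\calS$. We work in the Hardy space $H^2$ of the right half-plane, with $\|f\|_{H^2}^2=\frac1{2\pi}\int\|f(\ii t)\|^2dt$. The function $f_y(z)=S^{1/2}(zI+A_X)^{-1}y$ satisfies $\|f_y\|_{H^2}^2=y^*Dy$, and
\[
f_y(z)=\frac{2\re\alpha}{z+\bar\alpha}\,f_y(\alpha)+\frac{z-\alpha}{z+\bar\alpha}\,f_{c_\alpha(A_X)y}(z).
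\]
The first term is orthogonal to every function that vanishes at $\alpha$. Put $C=b_\calS(A_X)$ and $w(z)=\prod_{\alpha\in\calS}(z-\alpha)/(z+\bar\alpha)$. By induction, $wf_{Cy}$ is the orthogonal projection of $f_y$ onto $wH^2$. Lemma~\ref{lem:mono} therefore gives
\[
y^*(X_k-X_{k+1})y\le y^*(D-C^*DC)y\le\|(1-w)f_y\|_{H^2}^2.
\]
For $y=Bv$ with $\|v\|=1$ we have $f_y=\Psi v$, so the right side is at most $\|1-w\|_{H^2}^2$. Telescoping writes $1-w$ as an orthogonal sum of the functions $2\re\alpha/(z+\bar\alpha)$, each multiplied by the preceding factors of $w$. Hence $\|1-w\|_{H^2}^2=2\sum_{\alpha\in\calS}\re\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the Newton steps into consecutive \emph{epochs}, each of which is the shortest run of steps containing at least $2T$ sweeps. An epoch contains a complete pass $\alpha_1,\dots,\alpha_T$, and it contributes less than $3T$ to $\sum\min\{\ell_j,T\}$. Put $q_1=\lceil1537\,\Gamma\rceil$ and $q_2=\lceil\Gamma\rceil$. Then $3(q_1+q_2)\le5000\,\Gamma$. By monotonicity, it suffices to prove the error bound after $q_1+q_2$ epochs.

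\emph{Step 1: the decrease in one epoch.} Let
\[
\Phi(X)=V(X)+\sum_{t=1}^TV_{\alpha_t}(X).
\]
Fix an epoch, leading from $X^{\rm old}$ to $X^{\rm new}$, and a complete pass in it, indexed by $t=1,\dots,T$. Let $k(t)$ be the Newton step that contains sweep $t$. Write
\[
g_t=g_{\alpha_t}(X_{k(t)}),\qquad s_t=s_{\alpha_t}(X_{k(t)}),\qquad
v_t=V_{\alpha_t}(X^{\rm old})-V_{\alpha_t}(X^{\rm new}).
\]
All potentials decrease along the iteration. By Lemma~\ref{lem:progress}(ii), $\theta\sum_t g_t$ is at most the decrease of $\Phi$ over the epoch, and clearly so is $\sum_t v_t$. Thus
\begin{align}
\sum_{t=1}^T(g_t+v_t)\le\frac2\theta\big[\Phi(X^{\rm old})-\Phi(X^{\rm new})\big].
\label{eq:drop}
\end{align}

Consider one V-cycle $\mathcal V$ of the pass, with levels $\beta_j$. At its top level $s_t=0$, by Lemma~\ref{lem:excess}(i). Let $t$ be a sweep at a lower level $j$, and let $t^-<t<t^+$ be the two sweeps of $\mathcal V$ at level $j+1$. There are two cases.

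If $k(t^-)=k(t)$, then Lemma~\ref{lem:excess}(ii) gives $s_t\le s_{t^-}+\sqrt{2g_t}$.

Otherwise, the Newton steps $k(t),\dots,k(t^+)-1$, if there are any, contain only sweeps strictly between $t^-$ and $t^+$. The real parts of their shifts add up to less than $2\re\beta_{j+1}$. By Lemma~\ref{lem:excess}(iv), $\rho(K(X_{k(t)}-X_{k(t^+)}))\le4\re\beta_{j+1}$. We apply part (ii) of that lemma at $X_{k(t)}$, and then part (iii) with the shift $\beta_{j+1}$. This gives
\[
s_t\le s_{t^+}+\sqrt{2g_t}+\sqrt{2v_{t^+}}.
\]

Iterate these inequalities up to the top level. At most $2(d-1)$ square roots appear, and no $g_u$ or $v_u$ appears twice. By the Cauchy--Schwarz inequality,
\[
g_t+s_t^2\le4d\sum_{u\in\mathcal V}(g_u+v_u)\qquad(t\in\mathcal V).
\]
A V-cycle has fewer than $2d$ sweeps, and $V_{\alpha_t}(X^{\rm new})\le V_{\alpha_t}(X_{k(t)})$. So Lemma~\ref{lem:entropy} and \eqref{eq:drop} give
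\begin{align}
\sum_{t=1}^TV_{\alpha_t}(X^{\rm new})\le\frac{768\,d^2(1+\log\kappa)}{\theta}\big[\Phi(X^{\rm old})-\Phi(X^{\rm new})\big].
\label{eq:sumV}
\end{align}

\emph{Step 2: contraction of the potential.} Put $\zeta=n\kappa\delta^2/2$. Since $\|P\|\|E_0\|\le\kappa/2$, Lemma~\ref{lem:horizon}(ii) and \eqref{eq:hyp} give $\Phi-\zeta\le2\sum_tV_{\alpha_t}$ at every iterate. Together with \eqref{eq:sumV}, this yields
\[
\Phi(X^{\rm new})-\zeta\le\frac{\Phi(X^{\rm old})-\zeta}{1+\gamma},\qquad
\gamma=\frac{\theta}{1536\,d^2(1+\log\kappa)}.
\]
Moreover, $\Phi(X_0)\le(T+1)\tr(PE_0)\le(2T/\delta^2)\zeta$, and $1/\log(1+\gamma)\le1+1/\gamma$. Therefore every iterate $X$ from the end of epoch $q_1$ onwards satisfies
\[
V(X)\le\Phi(X)\le2\zeta=\frac{\varepsilon^4}{4096\,\kappa^9}.
\]
For such $X$ we have $\rho(PE)\le e^{V(X)}-1\le2V(X)$, and so
\[
\|PE\|^2\le\|P\|\|E\|\rho(PE)\le\kappa V(X).
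\]
Using $K=A_\star P+PA_\star^*$, we get
\[
\tau^2\|KE\|^2\le\tau^2\|K\|\|EKE\|\le2\tau^2\|K\|\|E_0\|\|A_\star\|\|PE\|\le\frac{\kappa^2}8\|PE\|\le\frac{\varepsilon^2}{512\,\kappa^2}.
\]
Hence $\|KE\|\le f:=\varepsilon/(22\kappa\tau)$.

\emph{Step 3: the error in norm.} Consider any sweep after epoch $q_1$, with parameters $\alpha$ and $\theta_t=1-\omega_t/2$. Let $R=(\alpha I+A_X)^{-1}$ and $R_\star=(\alpha I+A_\star)^{-1}$. By \eqref{eq:basic} and $\tau f\le1/4$, we have $\|R\|\le4\tau$. So $R=(I+\Xi)R_\star$, where $\Xi=-RKE$ has norm at most $4\tau f$. By \eqref{eq:Si},
\[
\|S_i\|\le\kappa\|E_0\|/\tau,\qquad
\|S_i-A_\star^*Z_i-Z_iA_\star\|\le3f\|E_0\|.
\]
Since $S_i\ge0$, it follows that
\[
(I+\Xi)^*S_i(I+\Xi)\ge A_\star^*Z_i+Z_iA_\star-\xi I,\qquad
\xi=11\kappa f\|E_0\|=\frac{\varepsilon\|E_0\|}{2\tau}.
\]
Insert this in \eqref{eq:sweep}, and use \eqref{eq:cayley} and $I=A_\star^*H+HA_\star$:
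\[
Z_{i+1}-\xi H\le(1-\theta_t)(Z_i-\xi H)+\theta_t\,c_\alpha(A_\star)^*(Z_i-\xi H)c_\alpha(A_\star).
\]
The map on the right preserves order. At the end of epoch $q_1$ we have $E-\xi H\le2\|A_\star\|\|E_0\|H$. By (b), after $q_2$ further epochs,
\[
E\le\xi H+2\|A_\star\|\|E_0\|\;\mathbb E\big[b(A_\star)^*Hb(A_\star)\big],
\]
where $b$ contains the factor of each sweep of these epochs independently, with probability at least $\theta$. The function $b$ contains all the factors of $b_\calS$, except with probability at most $T(1-\theta)^{q_2}\le\delta^2/2$. By (a) and \eqref{eq:hyp}, the expectation has norm at most $\frac32\tau\delta^2$. Thus
\[
\|E\|\le\big(\varepsilon/2+\tfrac32\kappa\delta^2\big)\|E_0\|\le\varepsilon\|E_0\|.\qedhere
\]
\end{proof}

\subsection{Parameter selection}

The simplest choice is a constant shift, which is a V-cycle of depth one.

\begin{corollary}
\label{cor:single}
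Let $X_0$ be admissible, let $\alpha>0$ satisfy $\alpha\ge\rho(KX_0)$, and let $0\le\omega\le1$. With $\varepsilon,\delta$ as in Theorem~\ref{thm:main}, let $T$ satisfy $\|c_\alpha(A_\star)^T\|\le\delta$. If every Newton step makes at least $\ell\ge1$ sweeps with the parameters $(\alpha,\omega)$, then the error is reduced by the factor $\varepsilon$ within
\[
O\big((1+T/\ell)\log(2\kappa)\log(T/\delta)\big)
\]
Newton steps. The implied constant is absolute.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=1$ and $\theta=1/2$.
\end{proof}

\begin{remark}
The stopping rule of \cite{LJZ} combines forcing terms $\eta_k$ with a cap $\ell_{\max}$. With the start and the constant parameters of Corollary~\ref{cor:single}, and at least one sweep per step, it converges for all forcing terms. If the cap allows at most $T$ sweeps, it needs $O(T\log(2\kappa)\log(T/\delta))$ sweeps in total.

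Some large shifts are necessary for fast convergence. By Lemma~\ref{lem:excess}(iv), halving $\rho(KE_0)$ requires $\sum_t\re\alpha_t\ge\rho(KE_0)/4$.
\end{remark}

Several shifts can be chosen from an enclosure of the numerical range of $A_\star$.

\begin{corollary}
\label{cor:sector}
Let $X_0$ be admissible and $0<\varepsilon\le1$. Suppose that the numerical range of $A_\star$ lies in $\{z:\re z\ge a,\ |\arg z|\le\phi\}$, where $a>0$ and $\phi<\pi/2$. Put
\[
\chi=(\|A\|+\|K\|\|X_0\|)/a,\qquad d=1+\lceil\log_2\chi\rceil.
\]
Repeat the V-cycle with bottom $a$ and depth $d$, with $0\le\omega_t\le1$ and $1\le\ell_k\le2d-1$. Then the error is reduced by the factor $\varepsilon$ within
\[
O\big(\log^4(2\chi)\log^2(2n\chi/\varepsilon)\big)
\]
sweeps. The implied constant depends only on $\phi$.
\end{corollary}

\begin{proof}
The top shift is at least $\max\{\|A_\star\|,\rho(KE_0)\}$. Also $\tau\le1/(2a)$, so $\kappa\le2\chi$. For each $z$ in the numerical range, some shift $\alpha$ is within a factor two of $|z|$, and
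\[
1-|c_\alpha(z)|^2=\frac{4\alpha\re z}{|z+\alpha|^2}\ge\frac89\cos\phi.
\]
By the Crouzeix--Palencia theorem \cite{CP}, $\|b(A_\star)\|$ is at most $1+\sqrt2$ times the maximum of $|b|$ on the numerical range, for any rational $b$ without poles there. So $O(\log(1/\delta)/\cos\phi)$ copies of the cycle satisfy \eqref{eq:hyp}. Theorem~\ref{thm:main} applies with $T=O(d\log(1/\delta))$.
\end{proof}

We now show that no choice of parameters does much better. Let $N_\star(\varepsilon)$ be the least length of a list $\calS$ with $\|b_\calS(A_\star)\|\le\varepsilon$. This is the optimal ADI step count for the coefficient $A_\star$, and it is at most $n$ by the Cayley--Hamilton theorem. Let $N(\varepsilon)$ be the least total number of sweeps with which Algorithm~\ref{alg} reduces the error by the factor $\varepsilon$. The minimum is over all shifts, all $\omega_t\in[0,2)$ and all stopping rules.

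\begin{thm}
\label{thm:opt}
Let $X_0$ be admissible with $E_0>0$. Put $\bar\kappa=\kappa+\|E_0\|\|E_0^{-1}\|$, and let $0<\varepsilon\le(128\sqrt n\,\bar\kappa^5)^{-1}$. Then, with an absolute constant $C_0$,
\[
\tfrac13N_\star(\varepsilon)\le N(\varepsilon)\le C_0\,N_\star(\varepsilon)\log^4(2n\kappa)\log(1/\varepsilon).
\]
The upper bound is achieved with $O(\log^3(2n\kappa)\log(1/\varepsilon))$ Newton steps.
\end{thm}

\begin{proof}
Let $\calS$ list all shifts used so far, let $Z$ be the current error, and write $b=b_\calS(A_\star)$ and $P_\calS=P-bPb^*$. We claim that
\[
Z\ge b^*(E_0^{-1}+P_\calS)^{-1}b.
\]
This holds with equality at the start. The induction step follows from Lemma~\ref{lem:horizon}(i) and the identity
\[
\calT_\alpha(b^*M^{-1}b)=c_\alpha(A_\star)^*b^*(M+bP_\alpha b^*)^{-1}b\,c_\alpha(A_\star)\qquad(M>0),
\]
because adding $\alpha$ to $\calS$ adds $bP_\alpha b^*$ to $P_\calS$. If $\|Z\|\le\varepsilon\|E_0\|$, the claim gives $\|b\|^2\le\varepsilon\bar\kappa\le\varepsilon^{4/5}$. Hence $\|b^3\|\le\varepsilon$, which proves the lower bound.

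For the upper bound, take three copies of an optimal list. This gives at most $3n$ shifts with $\|b(A_\star)\|\le\varepsilon^3\le\delta/2$. Delete those with $\re\alpha\le1/(24n\tau)$. By \eqref{eq:basic}, each deleted shift has $\|I-c_\alpha(A_\star)\|\le1/(6n)$. So the norm grows by a factor at most $(1-1/(6n))^{-3n}\le2$, and \eqref{eq:hyp} holds.

Since $\rho(KE_0)\le\kappa/(2\tau)$, each remaining shift is the bottom of a V-cycle of depth at most $d=1+\lceil\log_2(12n\kappa)\rceil$. The concatenation of these cycles has length $T\le6dN_\star(\varepsilon)$. Apply Theorem~\ref{thm:main} with $\omega_t=0$ and $\ell_k=T$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:mono}, for given shifts the choice $\omega=0$ gives the smallest inner error in a Newton step from an admissible matrix. Under the assumptions of Theorem~\ref{thm:opt}, relaxation can improve the optimal cost of the whole iteration by at most a polylogarithmic factor.
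\end{remark}

\section{An example}
\label{sec:ex}

The following family, which we analyze exactly, shows that Theorem~\ref{thm:main} cannot be obtained by adding up the costs of solving the Lyapunov equations.

\begin{example}
Let $n=2p$ with $p\ge2$, and
\[
A=\bigoplus_{j=1}^p\begin{pmatrix}-\ii j/p&1\\-1&-\ii j/p\end{pmatrix},\qquad
K=\bigoplus_{j=1}^p\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q=4K,\qquad X_0=(p+2)I.
\]
The pair $(A,K)$ is controllable and $(A,Q)$ is observable. Since $A$ is skew-Hermitian, $\calR(tI)=(4-t^2)K$. Thus $X_\star=2I$, and $X_0$ is admissible.
\end{example}

\emph{Early stopping.} The blocks of $A_\star$ are $(1+\ii j/p)I+N_0$, where $N_0=\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$ satisfies $N_0^2=0$ and $\|N_0\|=2$. Hence
\[
\tau\le\tfrac52,\qquad\kappa\le5(p+4),\qquad\|c_1(A_\star)^r\|\le5^{-r/2}+r\,5^{-(r-1)/2}.
\]
Repeat the V-cycle with bottom $1$ and depth $d=1+\lceil\log_2p\rceil$, with $0\le\omega_t\le1$ and $1\le\ell_k\le2d-1$. By Theorem~\ref{thm:main}, the error in the Riccati equation is reduced by the factor $\varepsilon$ in
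\[
O\big(\log^4n\,\log^2(n/\varepsilon)\big)\ \text{sweeps in total.}
\]

\emph{Solving the first Lyapunov equation.} At $X_0$ the Newton correction is $D=\frac{p(p+4)}{2(p+2)}I$. Among the eigenvalues of $A_{X_0}$ are $z_j=\lambda+\ii j/p$, $j=1,\dots,p$, where $\lambda+1/\lambda=p+2$ and $0<\lambda<1/p$.

Suppose that $\ell$ sweeps, with any list $\calS$ of complex shifts and any relaxation parameters in $[0,2)$, achieve $\|D_\ell\|\le\|D\|/2$. By Lemma~\ref{lem:mono}, $|b_\calS(z_j)|^2\le1/2$ for all $j$. Therefore
\[
\frac p2\le\sum_{j=1}^p\big(1-|b_\calS(z_j)|^2\big)
\le\sum_{\alpha\in\calS}\sum_{j=1}^p\frac{4\lambda\re\alpha}{(\lambda+\re\alpha)^2+(j/p+\im\alpha)^2}.
\]
The inner sum samples a unimodal function at spacing $1/p$. This function has maximum at most $1$ and integral at most $4\pi\lambda$, so the inner sum is at most $1+4\pi\lambda p<14$. It follows that
\[
\ell\ge p/28=n/56.
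\]
For fixed $\varepsilon$, the whole Riccati equation thus costs polylogarithmically many sweeps, while halving the error in its first Lyapunov equation costs a number proportional to $n$.

\section{Conclusion}
\label{sec:con}

From an admissible initial matrix, and with shifts arranged in V-cycles, the inexact Newton-GADI method needs only a polylogarithmic multiple of the sweeps required for one Lyapunov equation at the optimal closed loop. This holds for every stopping rule that allows at most one pass through the shifts per Newton step, provided that the relaxation parameters stay away from $2$. The shifts therefore need to fit only $A_\star$, and the intermediate Lyapunov equations need not be solved accurately.

We do not claim that the constants or the powers of the logarithms are optimal. The analysis counts sweeps in exact arithmetic. It does not cover low-rank truncation of the iterates, inner iterations started from zero, or initial matrices with indefinite residual.

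\begin{thebibliography}{99}
\bibitem{BBKS} P. Benner, Z. Bujanovi\'c, P. K\"urschner, J. Saak, RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations, Numer. Math. 138 (2018).
\bibitem{BHSW} P. Benner, M. Heinkenschloss, J. Saak, H. K. Weichelt, An inexact low-rank Newton-ADI method for large-scale algebraic Riccati equations, Appl. Numer. Math. 108 (2016).
\bibitem{BD} R. Bessonov, S. Denisov, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials, J. Funct. Anal. 280 (2021).
\bibitem{BMM} J. Bu, A. Mesbahi, M. Mesbahi, Policy gradient-based algorithms for continuous-time linear quadratic control, arXiv:2006.09178.
\bibitem{CP} M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017).
\bibitem{FGKM} M. Fazel, R. Ge, S. Kakade, M. Mesbahi, Global convergence of policy gradient methods for the linear quadratic regulator, Proc. ICML, 2018.
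\bibitem{FHS} F. Feitzinger, T. Hylla, E. W. Sachs, Inexact Kleinman--Newton method for Riccati equations, SIAM J. Matrix Anal. Appl. 31 (2009).
\bibitem{Kal} R. E. Kalman, When is a linear control system optimal?, J. Basic Eng. 86 (1964).
\bibitem{Kle} D. L. Kleinman, On an iterative technique for Riccati equation computations, IEEE Trans. Automat. Control 13 (1968).
\bibitem{LR} P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.
\bibitem{LJZ} S. Li, K. Jiang, J. Zhang, A general alternating-direction implicit Newton method for solving complex continuous-time algebraic Riccati matrix equation, arXiv:2203.02163.
\bibitem{LS} Y. Lin, V. Simoncini, A new subspace iteration method for the algebraic Riccati equation, Numer. Linear Algebra Appl. 22 (2015).
\bibitem{MS} S. Massei, L. Saluzzi, On the data-sparsity of the solution of Riccati equations with applications to feedback control, arXiv:2408.16569.
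\bibitem{MOR} A. Massoudi, M. R. Opmeer, T. Reis, Analysis of an iteration method for the algebraic Riccati equation, SIAM J. Matrix Anal. Appl. 37 (2016).
\bibitem{Pal} D. Palitta, The projected Newton-Kleinman method for the algebraic Riccati equation, arXiv:1901.10199.
\bibitem{PS} M. L. Puterman, M. C. Shin, Modified policy iteration algorithms for discounted Markov decision problems, Management Sci. 24 (1978).
\bibitem{SS} J. Schulze, J. Saak, A unifying framework for ADI-like methods for linear matrix equations and beneficial consequences, arXiv:2406.13477.
\bibitem{Wil} G. T. Wilson, The factorization of matricial spectral densities, SIAM J. Appl. Math. 23 (1972).
\bibitem{WB} N. Wong, V. Balakrishnan, Fast positive-real balanced truncation via quadratic alternating direction implicit iteration, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. 26 (2007).
\end{thebibliography}

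\end{document}
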